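# Overlapping Cardinality Constraints over Fixed Non-Boolean Domains: A Clique-Width Dichotomy for Twin-Closed Hypergraph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural restrictions such as acyclicity and bounded hypertree width make constraint satisfaction problems (CSPs) tractable when constraints are given as tables, but not when they are global. The standard counterexample uses extended global cardinality (EGC) constraints over three values. Sufficient conditions for the tractability of such instances are known, but the boundary is not.

We locate this boundary for every fixed set of at least three values, with each variable ranging over its own subset, and for every recursively enumerable class of hypergraphs closed under duplicating vertices. If the incidence graphs have bounded clique-width, satisfiability can be decided in polynomial time, even when table and negative constraints are also present. Otherwise it is W[1]-hard parameterized by the number of constraints, already for EGC constraints over three values. For such classes, bounded clique-width therefore characterizes tractability unless FPT = W[1]. The characterization fails for two values, and it fails without the closure condition.

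## 1 Introduction

Constraint models for rostering, timetabling and configuration are full of statements about how many variables may take a given value. Solvers handle these statements as global constraints, using dedicated algorithms in place of tables of allowed assignments. Over a fixed set of values, one such constraint is easy to solve. The difficulty of a model comes from the way in which many of them overlap.

For table constraints, the effect of overlap is well understood. When arity is bounded, the tractable classes of hypergraphs are those of bounded treewidth, under standard assumptions [12, 14]. For unbounded arity, bounded fractional hypertree width gives polynomial time [13], and bounded submodular width characterizes fixed-parameter tractability under the Exponential Time Hypothesis [15]. Structural dichotomies are also known for some succinct representations [4] and some kinds of black-box propagator [11].

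Less is known about cardinality constraints. Samer and Szeider [21] study a single extended global cardinality (EGC) constraint, and Bulatov and Marx [3] add a single cardinality constraint to instances over a fixed language. For overlapping constraints, Thorstensen [23] observes that EGC constraints over three values are NP-hard even at hypertree width one. He recovers tractability, for constraints that can check partial assignments, when the instance has few solutions on the intersections of scopes. The journal version of his paper asks for dichotomy theorems [24]. Cohen, Jeavons, Thorstensen and Živný [5] obtain tractability over a fixed domain when the treewidth is bounded after merging variables that occur in the same scopes. Neither condition is necessary.

In this paper we give a necessary and sufficient structural condition. We consider recursively enumerable classes of hypergraphs that are *twin-closed*, that is, closed under duplicating a vertex. Such a class restricts which scopes overlap, but not how many variables lie in each overlap. The classes defined by bounding fractional hypertree width, submodular width or the width of [5] are all twin-closed. For any fixed set of at least three values, and assuming FPT ≠ W[1], we prove that EGC constraints are tractable on such a class exactly when its incidence graphs have bounded clique-width.

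The algorithm is a dynamic program in the style of Bui-Xuan, Telle and Vatshelle [2]. Related algorithms exist for tables [10], clauses [22] and integer programs [7]. Our main contribution is the converse, which has to work on every class of unbounded clique-width, however dense.

Like Courcelle and Oum in their work on Seese's conjecture [6], we start from the grid theorem for binary matroids [9]. That theorem provides a grid only modulo 2, whereas cardinality constraints count in the integers. Over the integers, every wire of the grid may leak into every other wire. We cancel this leakage exactly, by an argument akin to interference neutralization in wireless relay networks [20].

The following problem will illustrate the results.

**Problem 1 (Quota assignment).** We are given a set of people, each qualified for some of three roles, and a family of groups of people. For every group and role we are given a set of permitted head counts. Can every person be given a role they are qualified for, so that all head counts are permitted?

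We will see that this problem is tractable when the groups form a hierarchy, up to a fixed number of exceptions. It is W[1]-hard, parameterized by the number of groups, when the groups are intervals such as age bands.

## 2 Global Constraints

We use the framework of [5, 23], with lighter notation.

**Definition 1 (Constraints and instances).** Every variable $v$ has its own finite domain $D(v)$. A *global constraint* $c$ has a set of variables $\mathrm{sc}(c)$, called its *scope*, and a description from which an algorithm decides whether an assignment of the scope satisfies $c$. A *catalogue* is a set of constraints for which these algorithms run within one polynomial time bound.

A *CSP instance* $P=\langle V,C\rangle$ consists of variables and constraints on them. Its size $|P|$ is the total size of its variables, domains and descriptions. A *solution* is an assignment of $V$ that satisfies every constraint.

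We write $\theta|_Y$ for the restriction of an assignment to $Y$, and $\bot$ for the empty assignment. The union of two assignments of disjoint sets is $\theta\oplus\theta'$. Let $[d]=\{0,\dots,d-1\}$.

**Definition 2 (Counting constraint [5]).** The *count vector* of an assignment records, for each $a\in[d]$, how many variables take the value $a$. A *counting constraint over $[d]$* is a constraint whose variables have domains contained in $[d]$, and whose satisfaction depends only on the count vector.

**Example 1 (EGC).** An EGC constraint over $[d]$ lists a finite set $K(a)\subseteq\mathbb N$ for each $a\in[d]$. It holds when, for every $a$, the number of variables in its scope that take the value $a$ lies in $K(a)$. We write $\mathbf{EGC}_d$ for the catalogue of these constraints. Problem 1 is the CSP over $\mathbf{EGC}_3$, with a variable for each person and a constraint for each group.

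**Example 2 (Table and negative constraints).** A *table* constraint lists its satisfying assignments. A *negative* constraint, such as a clause, lists its falsifying ones.

**Definition 3 ($d$-catalogue).** A *$d$-catalogue* is a catalogue in which every member is a table constraint, a negative constraint, or a counting constraint over $[d]$.

Variables that occur only in table and negative constraints may have arbitrary domains.

## 3 Structural Restrictions

A hypergraph $G=\langle V,H\rangle$ has a set $H$ of subsets of $V$ as its hyperedges. The hypergraph of an instance has the variables as vertices and the scopes as hyperedges. We write $\mathrm{CSP}(\mathcal H,\Gamma)$ for the problem of deciding whether an instance over the catalogue $\Gamma$, whose hypergraph is promised to lie in the class $\mathcal H$, has a solution.

**Definition 4 (Twin-closed class).** To *add a twin* of a vertex $v$ is to create a new vertex and put it in exactly the hyperedges that contain $v$. A class of hypergraphs is *twin-closed* if it is closed under this operation and under isomorphism.

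**Definition 5 (Rank-width [18]).** The *cut-rank* of a set $X$ of vertices of a graph is the rank over $\mathbb F_2$ of the adjacency matrix between $X$ and its complement. A *rank decomposition* is a rooted binary tree whose leaves are the vertices of the graph. Its width is the largest cut-rank of the set of leaves below a node. The *rank-width* of the graph is the least width of a rank decomposition.

The *incidence graph* of $G=\langle V,H\rangle$ is the bipartite graph that joins $v\in V$ to $h\in H$ when $v\in h$. We write $\mathsf{rw}(G)$ for its rank-width, and $\mathsf{rw}(\mathcal H)$ for the supremum over a class.

**Theorem 1 ([18]).** *A graph of rank-width $w$ has clique-width between $w$ and $2^{w+1}-1$. For fixed $w$, a rank decomposition of it of width at most $3w+1$ can be found in polynomial time.*

Bounded rank-width and bounded clique-width are thus the same restriction, and we work with the former. Duplicating a vertex of a graph of rank-width $w$ gives rank-width at most $\max(w,1)$, since the two copies can be made sibling leaves.

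Bounded treewidth of a hypergraph implies bounded treewidth of its incidence graph, and hence bounded rank-width [17]. The restriction of [5] therefore implies $\mathsf{rw}(\mathcal H)<\infty$. The converse fails for the nested scopes $\{1\},\{1,2\},\dots,\{1,\dots,n\}$.

We parameterize instances by their number of constraints. We refer to [8] for the classes FPT and W[1], and for the W[1]-hardness of Clique.

## 4 CSP Instances of Small Rank-Width

Fix an instance $P=\langle V,C\rangle$ over a $d$-catalogue. We first describe what an algorithm needs to remember about a partial assignment.

**Definition 6 (Traces).** An assignment is *listed* if it is $\bot$, or a restriction of an assignment that appears in the description of a table or negative constraint of $P$.

A *trace* of $Y\subseteq V$ is either a listed assignment of $Y$ or a vector in $\{0,\dots,|Y|\}^d$. For an assignment $\theta$, the trace $\mathrm{tr}(\theta)$ is $\theta$ itself if $\theta$ is listed, and its count vector otherwise.

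Let $\sigma$ and $\tau$ be traces of disjoint sets. Their *product* $\sigma*\tau$ is $\sigma\oplus\tau$ if both are assignments and $\sigma\oplus\tau$ is listed. Otherwise it is the sum of their count vectors, where a vector is regarded as its own count vector.

Every set has at most $|P|+1+(|V|+1)^d$ traces. Restrictions of listed assignments are listed. It follows that $*$ is associative and commutative, that $\bot$ is neutral, and that
$$\mathrm{tr}(\theta\oplus\theta')=\mathrm{tr}(\theta)*\mathrm{tr}(\theta').$$

A table constraint *accepts* a trace of its scope if the trace is an assignment on its list. A negative constraint accepts all traces except the assignments on its list. A counting constraint accepts a trace if some satisfying assignment has the same count vector. In each case, an assignment $\theta$ of the scope satisfies the constraint if and only if $\mathrm{tr}(\theta)$ is accepted.

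Acceptance can be decided in polynomial time. For a counting constraint, we go through the variables one at a time, keep one assignment for each attainable count vector, and test the assignments that remain at the end.

**Theorem 2.** *Let $d$ be fixed and let $\Gamma$ be a $d$-catalogue. If $\mathsf{rw}(\mathcal H)<\infty$, then $\mathrm{CSP}(\mathcal H,\Gamma)$ is solvable in polynomial time.*

*Proof.* Consider the graph on $V\cup C$ that joins each constraint to the variables in its scope. It arises from the incidence graph by duplicating vertices. By Theorem 1, we can find a rank decomposition of it whose width $w$ is bounded by a constant.

For a node $t$, let $V_t$ and $C_t$ be the variables and constraints below $t$, and put
$$\mathcal Y_t=\{\mathrm{sc}(c)\cap V_t : c\in C\setminus C_t\},\qquad \mathcal Z_t=\{\mathrm{sc}(c)\setminus V_t : c\in C_t\}.$$
These sets correspond to columns and rows of a binary matrix of rank at most $w$, so each family has at most $2^w$ members.

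A *state* at $t$ is a pair $(\alpha,\beta)$, where $\alpha$ chooses a trace of every set in $\mathcal Y_t$ and $\beta$ chooses a trace of every set in $\mathcal Z_t$. There are polynomially many states. A *witness* for the state is an assignment $\theta$ of $V_t$ such that

1. $\mathrm{tr}(\theta|_Y)=\alpha(Y)$ for every $Y\in\mathcal Y_t$, and
2. every $c\in C_t$ accepts $\mathrm{tr}(\theta|_{\mathrm{sc}(c)\cap V_t})*\beta(\mathrm{sc}(c)\setminus V_t)$.

We determine bottom-up which states have witnesses. At a leaf we have $|V_t|\le1$, so we can check this directly.

Suppose $t$ has children $1$ and $2$. Call states $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ of the children *compatible* with $(\alpha,\beta)$ if
$$\alpha(\mathrm{sc}(c)\cap V_t)=\alpha_1(\mathrm{sc}(c)\cap V_1)*\alpha_2(\mathrm{sc}(c)\cap V_2)\quad\text{for all }c\notin C_t,$$
and if, whenever $\{i,j\}=\{1,2\}$,
$$\beta_i(\mathrm{sc}(c)\setminus V_i)=\alpha_j(\mathrm{sc}(c)\cap V_j)*\beta(\mathrm{sc}(c)\setminus V_t)\quad\text{for all }c\in C_i.$$

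If compatible states have witnesses $\theta_1$ and $\theta_2$, then the properties of $*$ show that $\theta_1\oplus\theta_2$ is a witness for $(\alpha,\beta)$. Conversely, let $\theta$ be a witness for $(\alpha,\beta)$. Define
$$\alpha_i(Y)=\mathrm{tr}(\theta|_Y),\qquad \beta_i(Z)=\mathrm{tr}(\theta|_{Z\cap V_j})*\beta(Z\setminus V_t).$$
These states are compatible with $(\alpha,\beta)$, and they have the witnesses $\theta|_{V_1}$ and $\theta|_{V_2}$. Hence we can process $t$ by trying all triples of states.

At the root, the witnesses for the state with $\beta(\emptyset)=\bot$ are exactly the solutions of $P$. ∎

## 5 CSP Instances of Large Rank-Width

We now show that a hypergraph of large rank-width can simulate any system of linear equations of a given size. We first find a grid modulo 2, and then make it visible to the constraints. After that we pass to the integers, and finally we encode the result with EGC constraints.

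### 5.1 Finding a Grid Modulo Two

**Definition 7 (Codes and minors).** A *code* on a finite set $U$ is a subspace $\mathcal C\subseteq\mathbb F_2^U$. For disjoint $T,Z\subseteq U$, the code
$$\mathcal C[T,Z]=\{w|_T : w\in\mathcal C,\ w|_Z=0\}$$
is a *minor* of $\mathcal C$. We identify codes that differ only in the names of their coordinates.

A minor of a minor is a minor. Three kinds of code will be needed.

- For a graph $F$, the *cycle space* $\mathrm{cyc}(F)\subseteq\mathbb F_2^{E(F)}$ consists of the edge sets in which every vertex has even degree.
- For a hypergraph $G=\langle V,H\rangle$ with $H\times V$ incidence matrix $A$, we put $\mathrm{code}(G)=\{(x,Ax):x\in\mathbb F_2^V\}$. This is a code on the disjoint union of $V$ and $H$.
- For an integer matrix $M$, the code $\mathrm{col}(M)$ is the span of its columns modulo 2. Its coordinates are the rows of $M$.

**Lemma 1 ([9, 16]).** *For every planar graph $F$ there is a number $w$ such that $\mathrm{cyc}(F)$ is a minor of $\mathrm{code}(G)$ whenever $\mathsf{rw}(G)\ge w$.*

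*Proof.* This restates two published results. Oum [16] shows that the branch-width of a binary matroid is one more than the rank-width of its fundamental graph. Geelen, Gerards and Whittle [9] show that, for every $n$, a binary matroid of sufficiently large branch-width has the cycle matroid of the $n\times n$ grid as a minor.

Apply these to the binary matroid represented by $[A\mid I]$. Its fundamental graph is the incidence graph of $G$, and its cycle space, the kernel of $[A\mid I]$, is $\mathrm{code}(G)$. Every planar graph is a minor of a grid, so for large $\mathsf{rw}(G)$ this matroid has the cycle matroid of $F$ as a minor.

Let $T$ be the ground set of this minor, and let $Z$ be the set of deleted elements, the others being contracted. The cycle space of the minor is $\mathrm{code}(G)[T,Z]$. A binary matroid determines its cycle space, so this code is $\mathrm{cyc}(F)$. ∎

Some coordinates of this minor may be vertices of $G$, while constraints can only be placed on hyperedges. We use the third value to overcome this. Think of the vertices in a set $S$ as choosing between the values 1 and 2, and of the remaining vertices of a set $J\supseteq S$ as choosing between 1 and 0. The following matrix records how switching a vertex to the value 1 changes the counts in each hyperedge.

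**Definition 8 (Count matrix).** For $S\subseteq J\subseteq V$, the *count matrix* $M(J,S)$ has rows $H\times\{1,2\}$ and columns $J$. In column $v$, row $(h,1)$ contains $1$ if $v\in h$, and row $(h,2)$ contains $-1$ if $v\in h\cap S$. All other entries are $0$.

**Lemma 2.** *For every planar graph $F$ there is a number $w$ with the following property. Every hypergraph $G$ with $\mathsf{rw}(G)\ge w$ has a count matrix $M$ whose columns are linearly independent modulo 2, and such that $\mathrm{cyc}(F)$ is a minor of $\mathrm{col}(M)$.*

*Proof.* Let $F$ have $m$ edges. Obtain the planar graph $F'$ by replacing each edge $f$ with a path whose edge set $T_f$ has size $m^2+1$. The words of $\mathrm{cyc}(F')$ are constant on every $T_f$, and the resulting tuples of constants are exactly the words of $\mathrm{cyc}(F)$. By Lemma 1, we may assume that $\mathrm{cyc}(F')=\mathrm{code}(G)[T,Z]$, where $T$ is the disjoint union of the sets $T_f$.

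We choose a row $r_f$ for each edge $f$. If $T_f$ contains a hyperedge $h$, let $r_f=(h,1)$. Let $E'$ be the set of remaining edges, so that $T_f\subseteq V\setminus Z$ for $f\in E'$.

For $f\in E'$, let $U_f\subseteq\mathbb F_2^H$ be the span of the columns of $A$ indexed by $T_f$. Suppose that $x$ is supported on $T_f$ and $Ax=0$. Then $(x,0)$ is a word of $\mathrm{code}(G)$ that vanishes on $Z$, so $x$ is constant on $T_f$. Hence $\dim U_f\ge|T_f|-1=m^2$. We can therefore choose a set $H_f$ of $m^2$ hyperedges whose coordinate functionals are linearly independent on $U_f$.

Pick $h_f\in H_f$ uniformly and independently for all $f\in E'$. Given the other choices, the functionals $h_g$ with $g\ne f$, restricted to $U_f$, span at most $m-1$ members of $H_f$. So the probability that, for some $f$, the functional $h_f$ lies in this span is at most $m(m-1)/m^2<1$. Fix a choice for which this never happens.

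For each $f\in E'$, some vector of $U_f$ now has entry 1 at $h_f$ and entry 0 at every other $h_g$. Write it as the sum of the columns in a set $S_f\subseteq T_f$. Then, for $f,g\in E'$,
$$|h_g\cap S_f|\text{ is odd}\iff f=g. \tag{1}$$
In particular, the $h_f$ are distinct. Let $r_f=(h_f,2)$ for $f\in E'$.

Put $J_0=V\setminus Z$, $S_0=\bigcup_{f\in E'}S_f$, $M_0=M(J_0,S_0)$ and $Z'=(Z\cap H)\times\{1\}$. Take $x\in\mathbb F_2^{J_0}$ and extend it by zeros to $V$. Then $M_0x$ vanishes on $Z'$ if and only if $(x,Ax)$ vanishes on $Z$.

In that case, let $w_f$ be the constant value of $(x,Ax)$ on $T_f$. For $g\notin E'$, we have $(M_0x)_{r_g}=w_g$ by the choice of $r_g$. For $g\in E'$, equation (1) gives
$$(M_0x)_{r_g}=\sum_{f\in E'}w_f\,|h_g\cap S_f|=w_g\quad\text{in }\mathbb F_2.$$
Thus $\mathrm{col}(M_0)[\{r_f:f\in E(F)\},Z']=\mathrm{cyc}(F)$.

Finally, let $J\subseteq J_0$ index a basis of the column space of $M_0$ modulo 2. The matrix $M=M(J,S_0\cap J)$ has independent columns, and $\mathrm{col}(M)=\mathrm{col}(M_0)$. ∎

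We will apply Lemma 2 to the following graph.

**Definition 9 (Cylinder).** For $q\ge2$, the planar graph $F_q$ has vertices $(i,j)$ for $0\le i,j\le q$. The *ring edge* $e_{ij}$ joins $(i,j)$ to $(i+1,j)$, where the first coordinate is taken modulo $q+1$. For $j<q$, a *rung* joins $(i,j)$ to $(i,j+1)$. For $1\le i,j\le q$ we write
$$a_j=e_{0j},\qquad p_{ij}=e_{ij},\qquad b_i=e_{i0},$$
and call these edges *inputs*, *relays* and *outputs*, respectively.

**Lemma 3.** *The following two codes are minors of $\mathrm{cyc}(F_q)$, on the coordinates named:*

1. *the code on the inputs and relays defined by $w(p_{ij})=w(a_j)$ for all $i,j$;*
2. *the code on the relays and outputs defined by $w(b_i)=\sum_{j=1}^q w(p_{ij})$ for all $i$.*

*Proof.* For the first code, set all rungs to zero. What remains is a disjoint union of rings, each of which carries an arbitrary constant.

For the second code, note that the rungs with first coordinate $i$ form a path. Rungs of this path can correct the parities of its vertices exactly when an even number of them need correcting. So values on the ring edges extend to a word of $\mathrm{cyc}(F_q)$ if and only if $\sum_{j=0}^q w(e_{ij})$ is the same for all $i$. Setting $e_{00},\dots,e_{0q}$ to zero makes this common value zero. ∎

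### 5.2 Lifting the Grid to the Integers

Rational numbers with odd denominators form a ring, and reduction modulo 2 is a homomorphism from this ring to $\mathbb F_2$. A square matrix over the ring that is invertible modulo 2 is therefore invertible over the ring. All congruences below refer to this ring.

**Lemma 4.** *Let $M$ be an integer matrix whose columns, indexed by $J$, are independent modulo 2. Let $I,O,Z$ be disjoint sets of rows such that*
$$\mathrm{col}(M)[I\cup O,Z]=\{(s,\Phi s):s\in\mathbb F_2^I\}$$
*for some $O\times I$ matrix $\Phi$. Then there are a set of rows $Z^*$ disjoint from $I\cup O$, and a rational matrix $\Psi\equiv\Phi\pmod 2$, with the following property. For every $s\in\mathbb Q^I$, exactly one $x\in\mathbb Q^J$ satisfies $(Mx)|_{Z^*}=0$ and $(Mx)|_I=s$, and this $x$ has $(Mx)|_O=\Psi s$.*

*Proof.* Regard the rows as linear functionals on $\mathbb F_2^J$, and let $Z_0\subseteq Z$ be a basis for the span of $Z$. Every pattern on $I$ occurs in a word that vanishes on $Z$, so the rows in $Z_0\cup I$ are independent.

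For $o\in O$, the row $o$ minus the combination of the rows $i\in I$ with coefficients $\Phi_{oi}$ vanishes on the common kernel of $Z_0$. This difference therefore lies in the span of $Z_0$. Hence $o$ lies in the span of $Z_0\cup I$, with coefficients $\Phi_{oi}$ on $I$.

The rows of $M$ have rank $|J|$ modulo 2, so we can extend $Z_0\cup I$ to a basis $Z^*\cup I$ consisting of rows. This uses no row of $O$. The square submatrix $M'$ on these rows has odd determinant, and the required vector is $x=(M')^{-1}(0,s)$.

Let $M_O$ be the submatrix on the rows $O$, and let $\Psi$ consist of the columns of $M_O(M')^{-1}$ indexed by $I$. The matrix $M_O(M')^{-1}$ expresses the rows of $O$ in the chosen basis, so $\Psi\equiv\Phi\pmod 2$. ∎

We have no control over the even entries of $\Psi$, and these are the leakage mentioned in the introduction. The next lemma removes it. We take two vectors $y$ and $z$ from the column space, and let each row relate its own entries of the two. The vector $y$ carries the inputs to the relays, and $z$ carries rescaled relay values to the outputs.

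**Lemma 5 (Simulating linear systems).** *Let $M$ be an integer matrix with rows $R$ and columns $J$. Suppose that the columns are independent modulo 2, and that $\mathrm{cyc}(F_q)$ is a minor of $\mathrm{col}(M)$. Let $W\subseteq\mathbb Q^R$ be the rational column space of $M$.*

*From $M$ and $q$ we can compute distinct rows $a_1,\dots,a_q$ and positive integers $\Delta,\kappa$ with the following property. For every integer $q\times q$ matrix $B$ there are subspaces $E_r\subseteq\mathbb Q^2$, for $r\in R$, such that, if $(y,z)\in W\times W$ is called admissible when $(y_r,z_r)\in E_r$ for all $r$, then:*

1. *Every admissible pair satisfies $B\,(y_{a_1},\dots,y_{a_q})^{\mathsf T}=0$.*
2. *Suppose that $s\in\mathbb Z^q$ satisfies $Bs=0$, and that the entries of $B$ and $s$ have absolute value at most $N$, where $N\ge1$. Then there are $x,x'\in\mathbb Z^J$ such that $(Mx,Mx')$ is admissible and $(Mx)_{a_j}=\Delta s_j$ for all $j$. All entries of $x,x',Mx,Mx'$ have absolute value at most $\kappa N^2$.*

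*The spaces $E_r$ can be found in time polynomial in the size of $B$, up to a factor computable from $M$ and $q$.*

*Proof.* Identify the edges of $F_q$ with the corresponding rows of $M$. Both codes of Lemma 3 are minors of $\mathrm{col}(M)$, so Lemma 4 applies to each of them.

The first code gives a set of rows $Z_1$ such that every $y\in W$ vanishing on $Z_1$ satisfies
$$y_{p_{ij}}=\sum_{l}\rho_{ij,l}\;y_{a_l},\qquad\text{where }\rho_{ij,l}\text{ is odd exactly when }l=j. \tag{2}$$
The second gives a set of rows $Z_2$ such that every $z\in W$ vanishing on $Z_2$ satisfies
$$z_{b_g}=\sum_{i,j}\gamma_{g,ij}\;z_{p_{ij}},\qquad\text{where }\gamma_{g,ij}\text{ is odd exactly when }g=i. \tag{3}$$
All indices range from $1$ to $q$, and "odd" means congruent to 1 modulo 2.

Let $\Omega$ be the $q^2\times q^2$ matrix whose entry in row $(g,l)$ and column $(i,j)$ is $\gamma_{g,ij}\,\rho_{ij,l}$. This entry is odd exactly when $(g,l)=(i,j)$. So $\Omega$ is congruent to the identity matrix, and is therefore invertible. Regarding $B$ as a vector of length $q^2$, put $\lambda=\Omega^{-1}B$. Then
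$$\sum_{i,j}\gamma_{g,ij}\,\lambda_{ij}\,\rho_{ij,l}=B_{gl}\qquad\text{for all }g,l. \tag{4}$$

Define $E_r$ by those of the following equations that apply to the row $r$:
$$y_r=0\ \text{ if }r\in Z_1,\qquad z_r=0\ \text{ if }r\in Z_2\cup\{b_1,\dots,b_q\},\qquad z_r=\lambda_{ij}y_r\ \text{ if }r=p_{ij}.$$
For an admissible pair, (2), (3) and (4) give $0=z_{b_g}=\sum_l B_{gl}\,y_{a_l}$ for every $g$. This proves the first claim.

For the second claim, Lemma 4 gives a unique rational $\xi$ such that $y=M\xi$ vanishes on $Z_1$ and has $y_{a_j}=s_j$. It also gives a unique $\xi'$ such that $z=M\xi'$ vanishes on $Z_2$ and has $z_{p_{ij}}=\lambda_{ij}y_{p_{ij}}$. The same calculation shows that $z_{b_g}=(Bs)_g=0$, so $(y,z)$ is admissible.

The vector $\xi$ is linear in $s$, and $\xi'$ is bilinear in $B$ and $s$. The coefficients of these maps are rationals that do not depend on $B$ or $s$. Let $\Delta$ be a common denominator of the coefficients, and put $x=\Delta\xi$ and $x'=\Delta\xi'$. Each entry of $x,x',Mx,Mx'$ is then a fixed linear or bilinear form with integer coefficients. Take $\kappa$ to be the largest sum of the absolute values of the coefficients in one of these forms. ∎

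### 5.3 The Dichotomy

It remains to store $y$ and $z$ as two digits of one integer vector, and to write the entries of that vector in unary by adding twins.

**Theorem 3.** *Let $\mathcal H$ be a recursively enumerable, twin-closed class of hypergraphs with $\mathsf{rw}(\mathcal H)=\infty$. Then $\mathrm{CSP}(\mathcal H,\mathbf{EGC}_3)$ is W[1]-hard when parameterized by the number of constraints.*

*Proof.* We reduce from Clique. We are given $k\ge2$ and a graph with vertex set $[n]$.

*Step 1: a linear system.* Introduce unknowns $s_i\in[n]$ for $1\le i\le k$. For $i<j$, introduce an unknown $s_{ij}$ that ranges over the numbers $v+nv'$ with $v$ adjacent to $v'$. The equations $s_{ij}=s_i+ns_j$ have a solution exactly when the graph has a clique of size $k$.

Put $q=k+\binom k2$ and $N=n^2$. Rename the unknowns and add zero rows to the system. The question is now whether $Bs=0$ for some $s\in L_1\times\dots\times L_q$. Here $B$ is a $q\times q$ integer matrix, and all numbers in $B$ and in the sets $L_j$ have absolute value at most $N$.

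*Step 2: a hypergraph.* Enumerate $\mathcal H$ and test each member by exhaustive search, until we find $G=\langle V,H\rangle$ with a count matrix $M=M(J,S)$ that satisfies the hypotheses of Lemma 5. The search ends by Lemma 2.

Compute the rows $a_j$ and the numbers $\Delta,\kappa$ of Lemma 5. Also compute an integer matrix $\Lambda$ whose rational kernel is $W$, and an integer $\ell\ge1$ that bounds the sum of the absolute values in each row of $\Lambda$. Everything in this step depends only on $k$.

*Step 3: two digits.* Let $E_r$ be the spaces that Lemma 5 gives for $B$, and put
$$Y=\kappa N^2,\qquad Q=\ell Y+1,\qquad X=(Q+1)Y.$$
For each row $r$, let $K_r$ be the set of numbers $\eta+Q\zeta$, where $(\eta,\zeta)\in E_r$ is a pair of integers with $|\eta|,|\zeta|\le Y$. For $r=a_j$ we also require $\eta/\Delta\in L_j$. We claim that the system of Step 1 has a solution if and only if
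$$\text{some }u\in\{-X,\dots,X\}^J\text{ satisfies }(Mu)_r\in K_r\text{ for every row }r. \tag{5}$$

If $s$ is a solution, take $x,x'$ from Lemma 5. Then $u=x+Qx'$ satisfies (5).

Conversely, let $u$ satisfy (5). Choosing a suitable pair $(\eta,\zeta)$ in each row, we can write $Mu=y+Qz$, where $y$ and $z$ are integer vectors with entries of absolute value at most $Y$. Since $\Lambda Mu=0$, we have $\Lambda y=-Q\Lambda z$. The entries of $\Lambda y$ are thus multiples of $Q$, and their absolute values are at most $\ell Y<Q$. Hence $\Lambda y=\Lambda z=0$.

So $y,z\in W$, and the pair $(y,z)$ is admissible. By Lemma 5, the numbers $s_j=y_{a_j}/\Delta\in L_j$ satisfy $Bs=0$. This proves the claim.

*Step 4: the CSP instance.* Replace each $v\in J$ by $2X$ twins. Give them the domain $\{1,2\}$ if $v\in S$, and $\{0,1\}$ otherwise. Every other vertex becomes a single variable with domain $\{0\}$. The resulting hypergraph lies in $\mathcal H$, because $\mathcal H$ is twin-closed.

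Given an assignment, let $X+u_v$ be the number of twins of $v$ that take the value 1. The vectors $u$ obtained in this way are exactly those in $\{-X,\dots,X\}^J$. In the scope that comes from $h\in H$, the values 1 and 2 occur
$$X|h\cap J|+(Mu)_{(h,1)}\qquad\text{and}\qquad X|h\cap S|+(Mu)_{(h,2)}$$
times, respectively. On this scope we place the EGC constraint that permits every possible number of zeros, and has
$$K(1)=\big(X|h\cap J|+K_{(h,1)}\big)\cap\mathbb N,\qquad K(2)=\big(X|h\cap S|+K_{(h,2)}\big)\cap\mathbb N.$$

This instance has a solution if and only if (5) holds. It has $|H|$ constraints, a number that depends only on $k$. It is built in time $f(k)\,n^{O(1)}$ for a computable function $f$, since $X$ and the number of pairs $(\eta,\zeta)$ to examine are both $O(\ell\kappa^2n^8)$. ∎

Theorems 1, 2 and 3 together give the classification.

**Theorem 4 (Dichotomy).** *Let $d\ge3$ be fixed, and let $\Gamma$ be a $d$-catalogue that contains $\mathbf{EGC}_3$. Let $\mathcal H$ be a recursively enumerable, twin-closed class of hypergraphs. If FPT ≠ W[1], the following are equivalent.*

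1. *The incidence graphs of $\mathcal H$ have bounded clique-width.*
2. *$\mathrm{CSP}(\mathcal H,\Gamma)$ is solvable in polynomial time.*
3. *$\mathrm{CSP}(\mathcal H,\Gamma)$ is fixed-parameter tractable in the number of constraints.*

### 5.4 Applying the Dichotomy to Quota Assignment

Suppose that the groups in Problem 1 form a hierarchy, so that any two are nested or disjoint. Build a rank decomposition from the bottom of the hierarchy upwards. For each group, join the trees of its maximal subgroups and its remaining members, and then attach the group itself. Join the top-level trees last.

At every node, a group inside the subtree has all its members inside. A group outside contains either all or none of the people inside. So the width is at most 1. Each additional, arbitrary group raises the width by at most 1.

By Theorem 2, the problem is therefore tractable for a hierarchy with any fixed number of additional groups. This class contains arbitrarily long chains of nested groups, whose intersections may have exponentially many solutions. It is covered by neither [5] nor [23].

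Now suppose that the people can be ordered so that every group is an interval. The resulting class of hypergraphs is decidable and twin-closed. Up to duplicated vertices, its incidence graphs include all bipartite permutation graphs, which have unbounded clique-width [1]. By Theorem 3, the problem is W[1]-hard in the number of groups, although every subfamily of the groups is acyclic.

## 6 Limits of the Dichotomy

Theorem 4 assumes twin-closure, a fixed number of values, and at least three values. None of these assumptions can be dropped.

For twin-closure, take every hypergraph and add $2^n$ isolated vertices to it, where $n$ is its number of vertices. The resulting class has unbounded rank-width, yet exhaustive search solves its instances over $\mathbf{EGC}_d$ in polynomial time.

If the number of values is unbounded, a single EGC constraint is already NP-hard [19], and its hypergraph has rank-width at most 1.

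With two values, there is a different source of tractability.

**Theorem 5.** *There is a decidable, twin-closed class $\mathcal H$ with $\mathsf{rw}(\mathcal H)=\infty$ such that $\mathrm{CSP}(\mathcal H,\mathbf{EGC}_2)$ is solvable in polynomial time.*

*Proof.* For $n\ge2$, let $G_n$ have as vertices the cells of an $n\times n$ array, together with $3^{n^2}$ isolated vertices. Its hyperedges are the rows and columns of the array. Let $\mathcal H$ be the least twin-closed class containing every $G_n$.

Apart from isolated vertices, the incidence graph of $G_n$ is $K_{n,n}$ with every edge subdivided once. Its rank-width is at least the branch-width of $K_{n,n}$ minus one [17], and so is unbounded.

Consider an instance built on $G_n$, with no empty domain. The number of twins of a cell that take the value 1 ranges over an interval. The constraints depend only on the row and column sums of these numbers. Call a cell *loose* if its number is not an endpoint of its interval, and regard cells as edges of $K_{n,n}$.

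Suppose the loose cells of a solution contain a cycle. We can add and subtract 1 alternately along the cycle without changing any sum, and repeat this until some cell is no longer loose. Hence a satisfiable instance has a solution whose loose cells form a forest.

We try every way of declaring each cell minimal, maximal or free such that the free cells form a forest. There are at most $3^{n^2}\le|P|$ ways. For each, we fix and remove the variables of the cells that are not free, and shift the cardinality sets accordingly. The remaining incidence graph arises from a forest by duplicating vertices, so it has rank-width at most 1, and Theorem 2 applies. ∎

## 7 Summary and Future Work

We have determined which patterns of overlap keep EGC constraints tractable over a fixed set of at least three values. For recursively enumerable, twin-closed classes of hypergraphs, and assuming FPT ≠ W[1], they are the patterns of bounded incidence clique-width. The boundary does not move when table constraints, negative constraints and other counting constraints over the same values are added. Under these assumptions, any tractability result beyond it must also restrict the constraints or domains, as the sparse intersections of [23] do.

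Two questions remain open. The first is to find the boundary for two values, which by Theorem 5 lies elsewhere. The second concerns hypergraphs in which each hyperedge is marked as carrying either a table or a cardinality constraint. A classification of these would have to contain both Theorem 4 and Marx's theorem on submodular width [15].
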